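# Optimal Separation Tests for Multi Agent Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two linear bandit agents that pool their samples need a test that tells them when to stop. The BASS algorithm of Cherkaoui, Barlier and Colin stops when their confidence ellipsoids become disjoint. This lets the squared Mahalanobis gap between the agents grow to order $d\log T$, whereas a gap of order $\sqrt d$ is detectable under a fixed design. We determine, up to universal constants, how far the test can be improved.

Our main result is an example of *perfect masking*. With $K\le T$ arms, two agents at squared gap of order $d\log(\frac Kd\log T)$ can produce a history with exactly the same law as two identical agents. Hence, among tests valid for every sampling policy, comparing ellipsoids is optimal. A lower bound of order $d$ persists for one known policy that has the regret guarantee of OFUL. Under synchronous pulling with Gaussian noise, the optimal gap falls to $\sqrt{d\log\log T}+\log\log T$, and the statistic of BASS attains it with a different threshold.

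## 1 Introduction

In a stochastic linear bandit, an agent repeatedly selects one of $K$ arms in $\mathbb R^d$ and observes a noisy linear function of it (Abbasi-Yadkori et al., 2011). Agents with the same unknown parameter learn faster by pooling their samples. When the parameters differ, pooling creates a bias and must eventually stop.

Cherkaoui et al. (2025) measure this bias by the Mahalanobis distance $\Delta_t$ between the parameters, in the metric of the arms pulled so far. Their Bandit Adaptive Sample Sharing (BASS) algorithm separates two agents once their confidence ellipsoids no longer meet. The test is defined for arbitrary design matrices and analysed for agents that pull the same arms. Over $T$ rounds it tolerates $\Delta_t^2$ of order $d\log T$. This tolerance enters their analysis of both the separation time and the individual regret.

There is a good reason to expect a much better test. Comparing ellipsoids solves a testing problem by estimation. For a fixed design, estimation has squared error $d$, while testing needs a squared gap of only $\sqrt d$.

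We show that this saving survives synchronous pulling, however adaptive the choice of arms is. It disappears when one agent's observations may decide what the other agent pulls. Below the estimation threshold, the observed history can then carry no evidence at all that the agents differ.

Section 2 reviews earlier work and lists our contributions. Section 3 illustrates the mechanism on one arm, and Section 4 defines the problem. Sections 5 and 6 treat unrestricted and synchronous pulling. The proofs are in the appendices.

## 2 Related Work

**Separating agents.** Online clustering of bandits compares parameter estimates in Euclidean distance (Gentile et al., 2014). BASS instead uses the ellipsoid overlap test of Gilitschenski and Hanebeck (2012).

These works analyse particular tests. We bound what any test can do.

**Estimation from adaptive data.** Squared confidence radii of order $d\log T$ (Abbasi-Yadkori et al., 2011) and $K\log\log T$ (Kaufmann and Koolen, 2021) are valid under every policy. Khamaru et al. (2021) and Lattimore (2023) show that an error of order $d\log T$ can be unavoidable in estimation. Theirs are the closest earlier lower bounds, and our auxiliary Lemma C.2 is in their spirit. Chandak et al. (2026) give a recent example of adaptivity inflating the least-squares error.

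However, estimation lower bounds do not transfer to testing, as the fixed-design case shows.

**Testing.** The fixed-design rate $\sqrt d$ is classical (Ingster and Suslina, 2003). Iterated logarithms in sequential testing go back to Farrell (1964); see also Balsubramani and Ramdas (2016). The rate $\sqrt{d\log\log T}$ appears in change-point detection (Liu et al., 2021), and we borrow the standard second-moment argument over geometric scales from this literature. For adaptive experiments, Adusumilli (2023) studies asymptotically optimal tests, and Imbens et al. (2026) give tests that remain valid with many arms. Li et al. (2026) observe that the null law of a statistic can depend on the unknown common mean.

To our knowledge, the minimax rate of two-sample testing under adaptive sampling was not known. Our exact equality of laws is reminiscent of non-identifiability in competing risks (Tsiatis, 1975), although here no reward is hidden from the test.

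### 2.1 Our contributions

1. *Perfect masking*: We construct distant agents whose history has the same law as that of identical agents (Theorem 5.1). This gives the optimal rate for tests valid under all policies (Theorem 5.2).
2. *Known policies*: Knowing the policy saves at most a logarithmic factor, even when the policy has the regret guarantee of OFUL (Theorem 5.3).
3. *Synchronous pulling*: We find the optimal rate in the protocol analysed for BASS (Theorem 6.1). It removes the bias term from the individual regret bound (Corollary 6.2).

## 3 Preliminaries

### 3.1 Notation

We write $\|x\|_A^2=x^\top Ax$, and $e_1,\dots,e_d$ for the canonical basis. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants. Throughout, for a large universal constant $T_0$, we assume
$$3\le d\le K,\qquad T\ge\max(d^4,T_0),\qquad 1/T\le\delta\le1/10 .$$
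The rates are expressed through
$$D=d\log\Big(\frac{\min(K,T)}{d}\,\log T\Big),\qquad \ell=\log\frac{\log T}{\delta}.$$

### 3.2 A simple one arm example

Consider one arm with standard Gaussian noise, of density $\varphi$. Its mean $\theta_1$ for agent 1 is a uniform sign. In world 0, agent 2 has mean $\theta_2=\theta_1$. In world 1, it has mean $\theta_2=-\theta_1$.

Agent 1 pulls the arm once and sees $y$. Agent 2 then pulls it with the Metropolis probability $\min\{1,\varphi(y+\theta_1)/\varphi(y-\theta_1)\}$. On the event that agent 2 pulls, the joint density of $(\theta_1,y)$ is
$$\tfrac12\min\{\varphi(y-1),\varphi(y+1)\}.$$
On this event $\theta_1$ is therefore still uniform given $y$, so changing the sign of $\theta_2$ has no visible effect. The two worlds produce the same law of observations. Yet with probability about $0.32$, both agents in world 1 pull an arm on which their means differ by $2$.

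Now repeat the experiment independently on $d$ orthogonal arms. The squared gaps add up to order $d$, and the laws remain equal. Exact equality matters, because any fixed discrepancy per arm would be detected for large $d$. Section 5 gains a further logarithmic factor, and also gives a version in which the policy does not involve $\theta_1$.

## 4 The separation problem

### 4.1 Collaborative setting

Two agents share a set $\mathcal X$ of at most $K$ arms in the unit ball of $\mathbb R^d$. Their parameters satisfy $\|\theta_i\|\le1$. At round $t\le T$, agent $i$ pulls $x_{i,t}$ and observes
$$y_{i,t}=x_{i,t}^\top\theta_i+\eta_{i,t},$$
where the noises are independent $N(0,1)$ variables. The *history* records all arms and rewards of both agents. We consider two classes of policies.

- An **unrestricted** policy chooses $(x_{1,t},x_{2,t})$ from the past history and independent randomness.
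- A **synchronous** policy gives both agents the same arm $x_t$. It chooses $x_t$ from the past arms, the past sums $y_{1,s}+y_{2,s}$, and independent randomness.

With two agents, BASS as stated in Algorithm 1 of Cherkaoui et al. is synchronous until separation.

Let $A_{i,t}=\sum_{s\le t}x_{i,s}x_{i,s}^\top$, $V_{i,t}=I+A_{i,t}$ and $\hat\theta_{i,t}=V_{i,t}^{-1}\sum_{s\le t}y_{i,s}x_{i,s}$. The squared gap between the agents is
$$\Delta_t^2=2\min_{\theta\in\mathbb R^d}\Big\{\|\theta-\theta_1\|^2_{A_{1,t}}+\|\theta-\theta_2\|^2_{A_{2,t}}\Big\}.$$
It is nondecreasing in the design matrices and counts only disagreement in directions that both agents have explored. If $A_{1,t}=A_{2,t}=A_t$, then $\Delta_t=\|\theta_1-\theta_2\|_{A_t}$, which is the bias of Cherkaoui et al.

### 4.2 Separation rules

**Definition 4.1 (Correct separation rule).** A separation rule is a possibly randomized stopping time $T_s\in\{1,\dots,T\}\cup\{\infty\}$ of the history. It is *$(\delta,\rho)$-correct* for a class of policies if, for every policy in the class and all parameters:

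(i) if $\theta_1=\theta_2$, then $\mathbb P(T_s\le T)\le\delta$;

(ii) $\mathbb P(\exists t\le T:\ t<T_s\text{ and }\Delta_t^2>\rho)\le\delta$.

The rule may depend on $\mathcal X$, $T$ and $\delta$. What happens after $T_s$ is irrelevant, so we let policies run until $T$. We denote by $\rho_{\rm unr}$ and $\rho_{\rm sync}$ the infimum of those $\rho$ for which every arm set admits a $(\delta,\rho)$-correct rule for the corresponding class.

## 5 Unrestricted pulling

### 5.1 Perfect masking

A *world* is a probability distribution over triples (policy, $\theta_1$, $\theta_2$). The triple is drawn before the first round.

**Theorem 5.1 (Perfect masking).** *There are a set of at most $K$ arms and two worlds such that:*

*(i) in world 0, $\theta_1=\theta_2$ always;*

*(ii) in world 1, $\Delta_T^2\ge cD$ with probability at least $\max\{1/4,\,1-e^{-d/32}\}$;*

*(iii) the history has the same law in both worlds.*

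*When $K=d$, the arms are $e_1,\dots,e_d$.*

Every test between these worlds thus has power equal to its false-alarm probability.

The phenomenon needs different designs and an unknown common parameter. If both agents always pull the same arm, then $\sum_t[(y_{1,t}-y_{2,t})^2-2]$ has mean $\mathbb E\Delta_T^2$. If $\theta_2$ is known, then $\sum_t[(y_{1,t}-x_{1,t}^\top\theta_2)^2-1]$ has mean $\mathbb E\|\theta_1-\theta_2\|_{A_{1,T}}^2$. In either case, equality of laws forces a zero gap.

**Theorem 5.2 (Optimal gap under unrestricted pulling).**
$$\rho_{\rm unr}\asymp D+\log(1/\delta).$$
*The upper bound is attained by separating the agents when two confidence ellipsoids, with squared radius of this order, are disjoint.*

The upper bound is a union bound over known inequalities and holds for sub-Gaussian noise. The lower bound is the substance of the theorem.

### 5.2 Known policies

In Theorem 5.1 the policy and the parameters are drawn jointly. Each realized policy is an ordinary one with some vectors built in, so a rule valid for all policies must handle it. A rule designed for a single policy could in principle do better. The next result limits that gain.

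**Theorem 5.3 (Lower bounds for a known policy).**

*(i) Let $d\ge C$ and $\mathcal X=\{e_1,\dots,e_d\}$. There is a deterministic policy with expected regret $O(d\sqrt T\log T)$ for each agent on every instance, such that every rule that is $(\delta,\rho)$-correct for this one policy has $\rho\ge d/100$.*

*(ii) If $K\ge Cd^3$, there are an arm set and a deterministic policy such that every rule that is $(\delta,\rho)$-correct for this one policy has $\rho\ge cd\log\min(K,T)$.*

## 6 Synchronous pulling

### 6.1 Description of the test

Both agents now have the same matrices $A_t$ and $V_t$. BASS compares $\|\hat\theta_{1,t}-\hat\theta_{2,t}\|_{V_t}^2$ with a multiple of $\log\det V_t+2\log(1/\delta)$. We keep the statistic and change the threshold:
$$T_s=\min\Big\{t\le T:\ \tfrac12\|\hat\theta_{1,t}-\hat\theta_{2,t}\|^2_{V_t}>\operatorname{tr}(V_t^{-1}A_t)+r\Big\},\qquad r=C_1(\sqrt{d\ell}+\ell).\tag{1}$$
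Here $C_1$ is a universal constant and $\min\emptyset=\infty$. The smaller threshold is valid because the policy sees only sums of noises, while the test uses only their differences.

### 6.2 Theoretical analysis

**Theorem 6.1 (Optimal gap under synchronous pulling).**
$$\rho_{\rm sync}\asymp\sqrt{d\ell}+\ell .$$
*On every arm set, rule (1) is $(\delta,\rho)$-correct for synchronous policies with $\rho=8r+16\ell+4$.*

**Individual regret.** A gap this small can be absorbed into the pooled confidence radius. With $\rho$ as in Theorem 6.1, set
$$\Gamma=d\log(1+2T/d),\qquad\bar\beta=\sqrt{\Gamma+2\log(1/\delta)}+1+\sqrt{1+\rho/2}.$$
Let $\bar V_t=I+2A_t$ and $\bar\theta_t=\bar V_t^{-1}\sum_{s\le t}(y_{1,s}+y_{2,s})x_s$.

**Corollary 6.2 (Regret until separation).** *Let both agents pull the same maximizer of $x^\top\bar\theta_{t-1}+\bar\beta\|x\|_{\bar V_{t-1}^{-1}}$, and separate them by (1). With probability at least $1-2\delta$, for all $t\le\min(T,T_s)$, the pseudo-regret of each agent after $t$ rounds is at most*
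$$\sqrt2\,\bar\beta\,(\sqrt{t\Gamma}+\Gamma).$$

For fixed $\delta$, we have $\bar\beta=(1+o(1))\sqrt\Gamma$ as $T\to\infty$. The bound is therefore $1/\sqrt2+o(1)$ times what the same argument gives for one agent. The individual bound of Cherkaoui et al. has a factor above $0.85$ and an additional term proportional to $T_s$.

**Discussion.** Table 1 summarizes the rates for constant $\delta$.

| Policies | Arms | Guarantee of the BASS test | Optimal |
|---|---|---|---|
| Synchronous | any $K\ge d$ | $d\log T$ | $\sqrt{d\log\log T}+\log\log T$ |
| Unrestricted | $K=d$ | $d\log T$ | $d\log\log T$ |
| Unrestricted | $K\ge\sqrt T$ | $d\log T$ | $d\log T$ |

*Table 1: Order of the squared gap tolerated before separation.*

The synchronous upper bound uses Gaussian noise with the same variance for both agents. The lower bounds use policies built for the purpose; we do not claim that OFUL itself masks a gap.

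## 7 Conclusion

The separation test of BASS can be improved quadratically in the dimension under synchronous pulling. As a test valid for all policies, it can be improved only inside the logarithm, and only by a constant when there are many arms. Cherkaoui et al. suggest designing pulling strategies that help estimate similarity. Our results show that keeping the agents synchronous is worth a factor of about $\sqrt d$ in the worst case. Whether the factor $\log\log T$ is needed for a known policy on orthogonal arms remains open.

## A Appendix: Technical lemmas

We use four published results.

**(F1) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorems 1 and 2). For one agent under any policy, let $S_t=\sum_{s\le t}\eta_sx_s$ and fix $V\succ0$. With probability at least $1-\delta$, for all $t$,
$$\|S_t\|^2_{(V+A_t)^{-1}}\le\log\frac{\det(V+A_t)}{\det V}+2\log\frac1\delta .$$
Moreover, $\|\hat\theta_t-\theta\|_{V_t}\le\|S_t\|_{V_t^{-1}}+\|\theta\|$ always holds.

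**(F2) Sparsification** (Batson et al., 2012). If $A=\sum_ku_ku_k^\top$ with $u_k\in\mathbb R^d$, there are weights $w_k\ge0$, at most $4d$ of them nonzero, such that $A\preceq\sum_kw_ku_ku_k^\top\preceq9A$.

**(F3) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $\xi$ be a standard Gaussian vector and $B$ a symmetric matrix. With probability at least $1-2e^{-u}$,
$$|\xi^\top B\xi-\operatorname{tr}B|\le C(\|B\|_F\sqrt u+\|B\|_{\rm op}\,u).$$
In particular, the sub-exponential norm satisfies $\|\xi^\top B\xi-\operatorname{tr}B\|_{\psi_1}\le C\|B\|_F$.

**(F4) Chaining** (van der Vaart and Wellner, 1996, Corollary 2.2.5). Let $\mathsf d$ be a semimetric on a finite set, with packing numbers $N(\varepsilon)$. If $\|W_s-W_t\|_{\psi_1}\le C\,\mathsf d(s,t)$ for all $s,t$, then
$$\Big\|\max_{s,t}|W_s-W_t|\Big\|_{\psi_1}\le C\int_0^{\rm diam}\log(1+N(\varepsilon))\,d\varepsilon .$$

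In all the proofs,
$$n=\lfloor T/(8d)\rfloor,\qquad n_j=4^j\lceil\sqrt T\rceil,\qquad J=\max\{j:n_j\le n\}.$$
Since $n\ge T/(16d)\ge T^{3/4}/16$, we have $J\asymp\log T$.

**Lemma A.1 (Averaging over scales).** *Let $\Lambda_1,\dots,\Lambda_J$ have mean one and satisfy $\mathbb E\Lambda_i\Lambda_j=f(2^{-|i-j|})$, where $f$ is convex and $f(0)=1$. Then their average $\bar\Lambda$ has variance at most $3(f(1)-1)/J$.*

*Proof.* Convexity gives $f(x)-1\le x(f(1)-1)$ on $[0,1]$, and $\sum_j2^{-|i-j|}\le3$ for each $i$. ∎

## B Appendix: From approximate to perfect masking

This appendix contains the main argument. It turns a constant overlap between two single-agent experiments into an exact equality between two-agent experiments.

Fix a set $\mathcal U$ of unit arms in $\mathbb R^q$, with $q\in\{1,2\}$. A *transcript* $h$ is a sequence of at most $n$ pairs (arm, reward), produced by a single-agent policy that may stop early. Its design matrix is $A(h)$. The transcript $h\oplus u$ is obtained by adding $x^\top u$ to the reward of each pulled arm $x$. Let $b=1/(10\sqrt d)$.

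**Definition B.1 (Decoy).** A *decoy of gap $g>0$* is a random triple $(v,h,h')$ such that:

1. given $v\in\mathbb R^q$, $h$ is the transcript of a policy $\pi_v$ run under the parameter $v$;
2. the marginal law of $h'$ is that of the transcript of a policy $\pi'$ run under the parameter $0$;
3. the event $F=\{h=h',\ \|v\|_{A(h)}^2\ge g,\ \|v\|_\infty\le b\}$ has probability at least $2/3$.

**Lemma B.2 (Masking lemma).** *Suppose a decoy of gap $g$ exists, and let $m=\lfloor(d-1)/q\rfloor$. Then Theorem 5.1 holds on a set of $m|\mathcal U|+1$ arms, with $gm/20$ in place of $cD$.*

*Proof.* Take $m$ disjoint blocks of $q$ coordinates among the first $d-1$, and place a copy of $\mathcal U$ in each. Add the *idle arm* $e_d$. Both parameters vanish outside the blocks, and an agent pulls $e_d$ whenever it has no other instruction. Each block receives $n$ rounds for agent 1, followed by $n$ rounds for agent 2. The blocks use independent randomness, so we describe only one.

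**Parameters.** Let $B=[-10b,10b]^q$. Draw $\phi$ uniformly from $B$ and toss a fair coin. On heads, also draw $v$ from its law in the decoy.

- In both worlds, $\theta_1=\phi$.
- In world 0, $\theta_2=\phi$.
- In world 1, $\theta_2=\phi-v$ if the coin shows heads and $\phi-v\in B$. Otherwise $\theta_2=\phi$.

All coordinates are at most $d^{-1/2}$ in absolute value, so the full parameters have norm at most one. These draws are made before the first round and are built into the policy.

**Agent 1** behaves identically in both worlds.

- On heads, it runs $\pi_v$ on the shifted rewards $y-x^\top(\phi-v)$, whose parameter is $v$. This produces $h$. The policy then samples $h'$ from its conditional law given $(v,h)$.
- On tails, it runs $\pi'$ on the shifted rewards $y-x^\top\phi$, whose parameter is $0$. This produces $h'$. The policy then samples $(v,h)$ from its conditional law given $h'$.

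In both cases $(v,h,h')$ has the law of the decoy, independently of $\phi$ and the coin. The observed transcript is $\tilde h=h\oplus(\phi-v)$ on heads and $\tilde h=h'\oplus\phi$ on tails. Its law is the same in both worlds.

**Agent 2** is *activated* on the event $E$ defined by
$$E=\{\text{tails},\ F,\ \phi+v\in B\}\ \text{ in world 0},\qquad E=\{\text{heads},\ F,\ \phi-v\in B\}\ \text{ in world 1}.$$
If activated, it pulls the same sequence of arms as agent 1. Otherwise it stays idle. This decision uses only the past history, the built-in values and fresh randomness, so it defines an unrestricted policy.

**Equality of laws.** For a bounded measurable $f$, the expectations in the two worlds are
$$\mathbb E_0[1_Ef(\tilde h,\theta_2)]=\frac1{2|B|}\,\mathbb E\Big[1_F\int1\{\phi\in B,\ \phi+v\in B\}\,f(h'\oplus\phi,\phi)\,d\phi\Big],$$
$$\mathbb E_1[1_Ef(\tilde h,\theta_2)]=\frac1{2|B|}\,\mathbb E\Big[1_F\int1\{\phi\in B,\ \phi-v\in B\}\,f(h\oplus(\phi-v),\phi-v)\,d\phi\Big].$$
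Replace $\phi$ by $\phi+v$ in the second integral, and use $h=h'$ on $F$. The two expressions coincide.

On $E$, the law of agent 2's observations is the same function of $(\tilde h,\theta_2)$ in both worlds. The laws of the block's history, restricted to $E$, therefore agree. On $E^c$, the history consists of $\tilde h$ and independent pure noise. For any bounded $f$,
$$\mathbb E[1_{E^c}f(\tilde h)]=\mathbb E[f(\tilde h)]-\mathbb E[1_Ef(\tilde h)],$$
and both terms on the right are the same in the two worlds. So the block's history has the same law in both. By independence of the blocks, so does the full history.

**Size of the gap.** The design matrices are block diagonal, so $\Delta_T^2$ is a sum of nonnegative terms, one per block. In world 1, an activated block has equal designs and contributes $\|v\|^2_{A(h)}\ge g$.

Each block is activated with probability at least $\frac12\cdot\frac23\cdot(\frac{19}{20})^2\ge0.3$. Let $Z\in[0,1]$ be the fraction of activated blocks. Then $\mathbb P(Z\ge1/20)\ge\mathbb EZ-1/20\ge1/4$. Hoeffding's inequality also gives $\mathbb P(Z<1/20)\le e^{-m/8}$, and $m\ge d/4$. ∎

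## C Appendix: Perfect masking (Theorem 5.1)

**Lemma C.1 (A decoy of unknown scale).** *With $q=1$ and a single arm, there is a decoy of gap $g=\log(1+J/7)$.*

*Proof.* Draw $j$ uniformly from $\{1,\dots,J\}$, set $v=v_j=\sqrt{g/n_j}$, and let $\pi_v$ pull the arm $n_j$ times. Then $\|v\|^2_{A(h)}=g$, and $|v|\le T^{-1/5}\le b$ for $T\ge T_0$.

Let $\Lambda_j$ be the likelihood ratio of mean $v_j$ against mean $0$ on the first $n_j$ rewards. All expectations and densities below are relative to mean $0$. For $i\le j$,
$$\mathbb E\Lambda_i\Lambda_j=\exp(n_iv_iv_j)=\exp(g\,2^{i-j}).$$
Lemma A.1 gives $\operatorname{Var}\bar\Lambda\le3/7$.

Put $Q_j=J^{-1}\sum_{i\le j}\Lambda_i$. The policy $\pi'$ draws $U$ uniformly from $[0,1]$. It stops after $n_j$ pulls for the first $j$ with $Q_j\ge U$, and after $n_J$ pulls if there is none.

On transcripts of length $n_j$, the density of $h$ is $\Lambda_j/J$. The density of $h'$ is at least $\min(Q_j,1)-\min(Q_{j-1},1)$, and this difference is at most $\Lambda_j/J$. Summing over $j$, a maximal coupling gives
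$$\mathbb P(h=h')\ge\mathbb E\min(\bar\Lambda,1)=1-\tfrac12\mathbb E|\bar\Lambda-1|\ge1-\tfrac12\sqrt{3/7}>\tfrac23 .\qquad∎$$

**Lemma C.2 (A decoy of unknown direction).** *Let $\kappa_0\le\kappa\le T/d$, where $\kappa$ is an integer and $\kappa_0$ is a large universal constant. With $q=2$ and the arms $(\cos\frac{\pi k}\kappa,\sin\frac{\pi k}\kappa)$, $0\le k<\kappa$, there is a decoy of gap $g=\frac1{16}\log\kappa$.*

*Proof.* Let $a^2=\kappa^{1/4}/n$, so that $a^2\le16\,T^{-9/16}$. Set $v=aw$ with $w\sim N(0,I_2)$. After $t$ pulls, the posterior of $w$ is $N(\mu_t,\Sigma_t)$ with $\Sigma_t^{-1}=I+a^2A_t$.

We use one deterministic policy for both $\pi_v$ and $\pi'$. It makes $n$ pulls, each time choosing an arm that minimizes $|x^\top\mu_{t-1}|$. Hence $|x_t^\top\mu_{t-1}|\le\pi\|\mu_{t-1}\|/(2\kappa)$.

**Overlap.** Averaged over $w$, the next reward has conditional law $N(a\,x_t^\top\mu_{t-1},\,1+s_t)$, where $s_t=a^2x_t^\top\Sigma_{t-1}x_t\le a^2$. Its Kullback–Leibler divergence from $N(0,1)$ is
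$$\tfrac12a^2(x_t^\top\mu_{t-1})^2+\tfrac12\big(s_t-\log(1+s_t)\big)\le\frac{\pi^2a^2\|\mu_{t-1}\|^2}{8\kappa^2}+\frac{a^4}4 .$$
We have $\mathbb E\|\mu_t\|^2\le2$ and $\kappa\le16n$. The chain rule gives
$$\mathrm{KL}(h\,\|\,h')\le\frac{\pi^2}4\kappa^{-7/4}+\frac{\sqrt\kappa}{4n}\le\frac7{\sqrt\kappa}.\tag{2}$$

**Gap.** Let $G=\|v\|^2_{A(h)}$ and $M=\sum_t(x_t^\top v)\eta_t$. Let $L_w$ be the likelihood ratio of $h$ under $aw$ against $0$, and let $\bar L$ be its average over the prior. Then $\log L_w=G/2+M$. By Bayes' formula, $L_w/\bar L$ is the ratio of the posterior density to the prior density at $w$. Combining these two facts,
$$G=\tfrac12\log\det\Sigma_n^{-1}+\tfrac12\|w\|^2-\Big[\log\frac1{\bar L}+\tfrac12\|w-\mu_n\|^2_{\Sigma_n^{-1}}+\Big(M-\frac G2\Big)\Big].$$
Each of the three bracketed terms exceeds $4$ with probability at most $e^{-4}$. Indeed, $1/\bar L$ and $e^{M-G/2}$ have mean one, and the middle term is a standard exponential variable. Also, $\det\Sigma_n^{-1}\ge1+a^2n\ge\kappa^{1/4}$. With probability at least $0.94$, we thus have $G\ge\frac18\log\kappa-12$. For large $\kappa_0$ this gives
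$$\mathbb P(G\ge g)\ge0.94.\tag{3}$$

Finally, $\mathbb P(\|v\|_\infty>b)\le2a^2/b^2\le CT^{-5/16}$. Couple $h$ and $h'$ maximally. Pinsker's inequality, (2) and (3) give $\mathbb P(F)\ge2/3$. ∎

*Proof of Theorem 5.1.* Let $\kappa=\lfloor\min(K,T)/d\rfloor$. If $\kappa\le\max(\kappa_0,\log T)$, apply Lemma B.2 to Lemma C.1, which uses the arms $e_1,\dots,e_d$. Otherwise apply it to Lemma C.2, which uses $m\kappa+1\le K$ arms. In both cases $g\ge cD/d$ and $m\ge d/4$. ∎

## D Appendix: Optimal gap under unrestricted pulling (Theorem 5.2)

**Lower bound.** A correct rule separates with probability at most $\delta$ in world 0 of Theorem 5.1, and hence also in world 1. In world 1, the event $\{T_s=\infty,\ \Delta_T^2\ge cD\}$ therefore has probability at least $1/4-\delta>\delta$. This forces $\rho\ge cD$. In addition, $\rho_{\rm unr}\ge\rho_{\rm sync}\ge c\log(1/\delta)$ by Appendix F.

**Upper bound.** We claim that, for some $\beta^2\le C(D+\log(1/\delta))$, each agent satisfies $\|\hat\theta_{i,t}-\theta_i\|_{V_{i,t}}\le\beta$ for all $t\le T$ with probability at least $1-\delta/2$. If $K\ge T$, this is (F1) with $V=I$.

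Suppose $K<T$, and drop the index $i$. Apply (F2) to $A_t$ and write the result as a weighted sum of at most $4d$ matrices $xx^\top/\|x\|^2$, with $x\in\mathcal X$. The weights are at most $9T$. Round each nonzero weight up to the grid $\{2^j/(4d):j\ge0\}$, and add $I$. The resulting matrix $V$ satisfies $V_t\preceq V\preceq18V_t$.

There are at most $CK\log T$ pairs (arm, rounded weight). Counting multisets of at most $4d$ such pairs, $V$ belongs to a deterministic family $\mathcal V$ with
$$|\mathcal V|\le\big(C(K/d)\log T\big)^{4d}.$$
Apply (F1) to every member of $\mathcal V$ at level $\delta/(2|\mathcal V|)$. For the member associated with $A_t$, we have $V+A_t\preceq2V$ and $V+A_t\preceq19V_t$. Hence
$$\|S_t\|^2_{V_t^{-1}}\le19\big(d\log2+2\log(2|\mathcal V|/\delta)\big),$$
which proves the claim.

Separate the agents when the ellipsoids $\{\theta:\|\theta-\hat\theta_{i,t}\|_{V_{i,t}}\le\beta\}$ are disjoint. With probability at least $1-\delta$, each ellipsoid contains its own parameter at all times. On this event, identical agents are never separated. Moreover, a common point $\theta$ satisfies $\|\theta-\theta_i\|_{A_{i,t}}\le2\beta$ for both $i$, so $\Delta_t^2\le16\beta^2$ for $t<T_s$. ∎

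## E Appendix: Known policies (Theorem 5.3)

### Part (i)

The policy has a short screening phase, which secures the regret bound, followed by a main phase. We analyse the main phase first.

**Main phase.** Each arm $e_k$ with $k<d$ receives $4n$ rounds, and $e_d$ is the idle arm. Let $Y_j$ be the sum of agent 1's first $j$ rewards from $e_k$ in this phase. Agent 1 stops at the first $j\in(n,2n]$ with $|Y_j|\le1$, which we call a *success*. If there is none, it stops at $j=2n$. Agent 2 then pulls $e_k$ exactly $j$ times after a success, and not at all otherwise.

Let $\theta_1=n^{-1/2}(\sigma_1,\dots,\sigma_{d-1},0)$, with independent uniform signs. Set $\theta_2=\theta_1$ in world 0 and $\theta_2=-\theta_1$ in world 1.

Agent 1's data have the same law in both worlds. Given these data, the signs are independent, and $\sigma_k$ has mean $\tanh u$, where $u=Y_j/\sqrt n$ at the stopping index. After a success, the divergence between the conditional laws of $\sigma_k$ and $-\sigma_k$ is $2u\tanh u\le2/n$. Agent 2's data depend only on the signs of successful arms. By data processing and Pinsker's inequality, the two laws of the main phase are within total variation $\sqrt{d/n}\le0.01$.

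To bound the probability of success, fix the signs and let $N$ count the indices $j\in(n,2n]$ with $|Y_j|\le1$, for the unstopped walk. Since $Y_j\sim N(\pm j/\sqrt n,\,j)$, its density on $[-1,1]$ is at least $e^{-3}/\sqrt{4\pi n}$. Thus $\mathbb EN\ge e^{-3}\sqrt{n/\pi}$. The Markov property at the first such index gives
$$\mathbb E[N\mid N>0]\le1+\sum_{i\le n}\frac2{\sqrt{2\pi i}}\le3\sqrt n .$$
So the arms succeed independently, each with probability at least $1/110$. In world 1, a success contributes $4j/n\ge4$ to $\Delta_T^2$. For $d\ge C$, it follows that $\Delta_T^2\ge d/100$ with probability at least $0.99$.

**Screening phase.** Before the main phase, both agents cycle $n'=\lfloor n/(100d)\rfloor$ times through the $d$ arms. If, after some cycle $j$, an empirical mean of either agent exceeds $3\sqrt{\log T/j}$ in absolute value, both agents switch permanently to separate runs of OFUL. The two phases fit within $T$ rounds.

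Consider any instance. With probability at least $1-1/T$, every empirical mean after every cycle $j$ is within $3\sqrt{\log T/j}$ of its true value. On this event, if there is no switch after cycle $j$, every pull has regret at most $12\sqrt{\log T/j}$. Since $n'\asymp T/d^2$, the regret outside OFUL is at most
$$2d+\sum_{j\le n'}12d\sqrt{\log T/j}+12T\sqrt{\log T/n'}=O(d\sqrt{T\log T}).$$
OFUL with confidence level $1/T$ adds $O(d\sqrt T\log T)$ in expectation (Abbasi-Yadkori et al., 2011, Theorem 3).

**Combining the phases.** Define an ideal process in which the screening rewards are pure noise and switching is disabled. For each parameter pair in the two worlds, the divergence of the full screening sample from pure noise is at most $dn'/n\le0.01$. Pure noise triggers a switch with probability at most $1/T$. The real and ideal processes are therefore within total variation $0.08$.

A correct rule separates with probability at most $0.1$ in the real world 0, hence at most $0.19$ in the ideal world 1. The event $\{T_s=\infty,\ \Delta_T^2\ge d/100\}$ then has probability at least $0.8$ in the ideal world 1, and at least $0.72$ in the real one. This forces $\rho\ge d/100$. ∎

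### Part (ii)

Take $\kappa=\lfloor\min(K,T)/d\rfloor$ and the arm set built from Lemma C.2, with $m=\lfloor(d-1)/2\rfloor$ planes. Run the deterministic policy of that lemma on agent 1's rewards, one plane after another. Agent 2 pulls the same arms and has $\theta_2=0$. In world 0, $\theta_1=0$. In world 1, $\theta_1$ consists of independent copies of $v$.

For large $C$ and $T_0$, we have $\kappa\ge\kappa_0$ and $7m/\sqrt\kappa\le0.02$. By (2), the two histories are within total variation $0.1$. By (3) and Markov's inequality, $\Delta_T^2\ge gm/2$ with probability at least $0.88$ in world 1. Also, $\mathbb P(\|\theta_1\|>1)\le da^2\le0.01$.

For a correct rule, the event $\{\|\theta_1\|\le1,\ T_s=\infty,\ \Delta_T^2\ge gm/2\}$ thus has probability at least $0.67$. Hence $\rho\ge gm/2\ge cd\log\min(K,T)$. ∎

## F Appendix: Optimal gap under synchronous pulling (Theorem 6.1)

**Upper bound.** Let $v=\theta_1-\theta_2$, and write
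$$z_t=\frac{y_{1,t}-y_{2,t}}{\sqrt2}=\mu_t+\xi_t,\qquad\mu_t=\frac{x_t^\top v}{\sqrt2}.$$
The vector $\xi$ is standard Gaussian and independent of all the sums $\eta_{1,t}+\eta_{2,t}$. It is therefore independent of the whole arm sequence, on which we now condition.

Let $X_t\in\mathbb R^{T\times d}$ have rows $x_1^\top,\dots,x_t^\top$ followed by zeros, and put $H_t=X_tV_t^{-1}X_t^\top$. Then $0\preceq H_t\preceq I$ and $\|H_t\|_F^2\le d$. Rule (1) stops when $z^\top H_tz-\operatorname{tr}H_t>r$.

*Step 1: a uniform noise bound.* Let $W_t=\xi^\top H_t\xi-\operatorname{tr}H_t$ and $\lambda_t=\log\det V_t\in[0,d\log T]$. Stack $I_d$ on top of $X_t$ to obtain $\tilde X_t$. The matrix $P_t=\tilde X_tV_t^{-1}\tilde X_t^\top$ is an orthogonal projection of rank $d$, and $H_t$ is its lower right block. For $s\le t$ we have $\tilde X_t^\top\tilde X_s=V_s$. Using $1-x\le-\log x$,
$$\|H_t-H_s\|_F^2\le\|P_t-P_s\|_F^2=2\operatorname{tr}(I-V_t^{-1}V_s)\le2(\lambda_t-\lambda_s).$$
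By (F3), $\|W_t-W_s\|_{\psi_1}\le C\sqrt{|\lambda_t-\lambda_s|}$.

Group the rounds by the value of $\lfloor\ell\lambda_t/d\rfloor$. There are at most $2\ell\log T$ groups. For the semimetric $\sqrt{|\lambda_t-\lambda_s|}$, a group has diameter at most $\sqrt{d/\ell}$ and packing numbers at most $1+d/(\ell\varepsilon^2)$. By (F4), the oscillation of $W$ on a group has $\psi_1$-norm at most $C\sqrt{d/\ell}$. The oscillation is thus at most $C\sqrt{d\ell}$, except with probability $2e^{-4\ell}$.

At the first round of each group, (F3) gives $|W_t|\le C(\sqrt{d\ell}+\ell)$, except with probability $2e^{-4\ell}$. The total failure probability is at most $8\ell e^{-4\ell}\log T=8\ell e^{-3\ell}\delta\le\delta/2$. For a suitable $C_1$,
$$\mathbb P\big(\max_{t\le T}|W_t|>r\big)\le\delta/2.\tag{4}$$
This proves condition (i) of Definition 4.1.

*Step 2: power.* Let $t$ be the first round with $\Delta_t^2>\rho$, if there is one. It is deterministic given the arms. Since $A_tV_t^{-1}A_t\succeq A_t-I$ and $\|v\|\le2$,
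$$p:=\mu^\top H_t\mu=\tfrac12v^\top A_tV_t^{-1}A_tv\ge\tfrac12(\Delta_t^2-4)>4r+8\ell .$$
The variable $\mu^\top H_t\xi$ is centered Gaussian with variance at most $p$. With probability at least $1-\delta/2$, we have $2\mu^\top H_t\xi\ge-2\sqrt{2\ell p}\ge-p/2-4\ell$. Together with (4), this gives, with probability at least $1-\delta$,
$$z^\top H_tz-\operatorname{tr}H_t=p+2\mu^\top H_t\xi+W_t\ge p/2-4\ell-r>r .$$
Then $T_s\le t$, which proves condition (ii).

**Lower bound.** Let both agents cycle through $e_1,\dots,e_d$. Put $\ell'=\log(J/(5\delta))$, so that $\ell'\asymp\ell$, and let
$$g=\max\{\ell'/d,\ \sqrt{2\ell'/d}\}.$$
Since $\log\cosh g\le\min(g,g^2/2)$, we have $\cosh^d(g)\le e^{\ell'}$.

Under $\mathbb P_0$, both parameters are zero. Under $\mathbb P_j$, for $1\le j\le J$, let $\theta_1=-\theta_2=\sigma\sqrt{g/(2n_j)}$ with $\sigma$ uniform on $\{\pm1\}^d$. These parameters have norm at most one, because $n_j\ge\sqrt T$, $d\le T^{1/4}$ and $\ell\le2\log T$. At round $t_j=dn_j$, the squared gap under $\mathbb P_j$ is $2dg$.

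Let $\Lambda_j$ be the likelihood ratio of $\mathbb P_j$ against $\mathbb P_0$ on the first $t_j$ rounds. With $\sigma'$ an independent copy of $\sigma$,
$$\mathbb E_0\Lambda_i\Lambda_j=\mathbb E\exp\big(g\,2^{-|i-j|}\sigma^\top\sigma'\big)=\cosh^d\big(g\,2^{-|i-j|}\big).$$
Lemma A.1 gives $\operatorname{Var}_0\bar\Lambda\le0.6/\delta$. If a rule were correct with $\rho<2dg$, the Cauchy–Schwarz inequality would give
$$1-\delta\le\frac1J\sum_j\mathbb P_j(T_s\le t_j)\le\mathbb E_0\big[\bar\Lambda\,1\{T_s\le T\}\big]\le\delta+\sqrt{0.6}.$$
This is false for $\delta\le1/10$. Hence $\rho\ge2dg\ge c(\sqrt{d\ell}+\ell)$. ∎

## G Appendix: Regret until separation (Corollary 6.2)

The policy is synchronous. Let $\theta_c=(\theta_1+\theta_2)/2$. The observation $(y_{1,t}+y_{2,t})/\sqrt2$ has covariate $\sqrt2\,x_t$, parameter $\theta_c$ and unit noise. By (F1), with probability at least $1-\delta$, for all $t\le T$,
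$$\|\bar\theta_t-\theta_c\|_{\bar V_t}\le\sqrt{\Gamma+2\log(1/\delta)}+1 .$$
By Theorem 6.1, with probability at least $1-\delta$, for all $t\le T$ with $t<T_s$,
$$\|\theta_i-\theta_c\|^2_{\bar V_t}=\tfrac14\big(\|\theta_1-\theta_2\|^2+2\Delta_t^2\big)\le1+\rho/2 .$$
On both events, $\|\bar\theta_{t-1}-\theta_i\|_{\bar V_{t-1}}\le\bar\beta$ for both agents and all $t\le\min(T,T_s)$. Optimism then bounds each agent's regret at round $t$ by $2\bar\beta\|x_t\|_{\bar V_{t-1}^{-1}}$.

Let $u_t=\log(1+2\|x_t\|^2_{\bar V_{t-1}^{-1}})\le\log3$. Since $e^u-1\le u+u^2$ on $[0,\log3]$, we have $\sqrt2\,\|x_t\|_{\bar V_{t-1}^{-1}}\le\sqrt{u_t}+u_t$. Finally, $\sum_{s\le t}u_s=\log\det\bar V_t\le\Gamma$. Summing over rounds and applying the Cauchy–Schwarz inequality gives the stated bound. ∎
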